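\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\kl}{kl}

\title{A Short Proof of Optimality for A/B/n Testing\\ with Control and Subpopulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In A/B/n testing, one often wants to list every variant that beats a control, using traffic that is split into subpopulations. Russac et al.\ (2021) showed that a Track-and-Stop strategy does so with a risk assessment that is valid at all times, and that it reaches risk $\delta$ in an expected time that is optimal to first order in $\ln(1/\delta)$. This holds whether the subpopulation is chosen, seen before the arm is picked, or seen afterwards. Their proof calls on mixture martingales and on continuity theorems for set-valued maps. We give an elementary, self-contained proof that treats the three cases together, for every regular one-parameter exponential family. It provides an explicit threshold that grows like $\ln\ln t$, and it covers both C-tracking and D-tracking.
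\end{abstract}

\section{Introduction}

An A/B/n test compares $K$ variants of a product with the version currently in use, the control. Responses often depend on a covariate, such as the hour of the visit, which divides the users into $J$ subpopulations. Russac, Katsimerou, Bohle, Capp\'e, Garivier and Koolen \cite{source} call ABC-S the task of finding all arms whose weighted mean over the subpopulations exceeds that of the control. Their main result \cite[Theorem~2]{source} is that the Subpopulation Track-and-Stop strategy reports a valid risk at all times and is asymptotically optimal.

Their proof imports two substantial results. Validity comes from the mixture-martingale inequalities of \cite{KK}. Optimality comes from \cite{DK}, where Berge's maximum theorem and an extension of it show that the set of optimal allocations is upper hemicontinuous in the means. One of the three modes of interaction lies outside the setting of \cite{DK}, and the adaptation is sketched. We prove the theorem without either result, using two observations.

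First, optimality needs only the \emph{value} of an allocation to be stable under small errors in the means. This follows from the inequality
\[
|d(x,\lambda)-d(\mu,\lambda)|\le \frac{|x-\mu|}{r}\,\bigl(2+d(\mu,\lambda)\bigr)
\qquad\text{for } |x-\mu|\le r,
\]
where $d$ is the Kullback--Leibler divergence and $r$ depends on $\mu$ but not on $\lambda$. Because the error is relative, the inequality survives an infimum over $\lambda$ without any compactness. The remaining argument is deterministic, apart from one random integer after which all running averages are accurate.

Second, the worst deviation that the samples of an arm--subpopulation pair will ever show does not depend on the strategy. These worst deviations are independent and have exponential tails. A single application of Markov's inequality then validates the threshold.

The proof uses only textbook facts: basic properties of exponential families, Wald's identity, data processing, and the Chernoff and Ville inequalities.

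\paragraph{Related work.}
Track-and-Stop and its two tracking rules are due to Garivier and Kaufmann \cite{GK}. Our lower bound is the usual change of measure \cite{KCG,GK}, included for completeness. Kato and Ariu \cite{KA} analyse a related strategy for best arm identification with observed contexts.

The closest analysis of the stopping time is that of Poiani, Bernasconi and Celli \cite{PBC}, which builds on \cite{DKM}. The idea of following values rather than maximisers comes from these papers, and the use of convexity to average allocations is also in \cite{DK}. The bounds of \cite{PBC} are non-asymptotic, which ours are not. They concern C-tracking with a free choice of arm, and they assume sub-Gaussian arms with means in a compact interval, so that differences of natural parameters are bounded. We bound such a difference by the divergence itself and need neither assumption. Degenne and Serr\'e \cite{DS} obtain optimal rates in far more general models, with a different algorithm and again a free choice of arm.

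For the threshold, we combine peeling, as in \cite{GC}, with the independence of per-arm suprema, which Lattimore and Szepesv\'ari use for Gaussian arms \cite[Chapter~33]{LS}. Their analysis of Track-and-Stop also uses random times after which the estimates stay accurate. Finally, the link between D-tracking and uniqueness of the optimal allocation is explained in \cite{DK,source}. In \cite[Appendix~E]{source}, uniqueness is argued through a second-order expansion, assuming that $d(\mu,\cdot)$ is strongly convex and that no subpopulation has zero importance. We keep the equalisation idea of that argument, but use first-order conditions and drop both assumptions.

Section~\ref{sec:complexity} sets up the problem and states the lower bound. Section~\ref{sec:algs} describes the strategy and reduces the theorem to two propositions. The appendices contain all remaining proofs.

\section{The ABC-S problem and its complexity}\label{sec:complexity}

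\subsection{Model and notation}

The arms are $0,1,\dots,K$, with $0$ the control, and the subpopulations are $1,\dots,J$. We call a pair $c=(a,i)$ a \emph{cell}. There are $m=(K+1)J$ cells, and $\Sigma$ is the simplex of probability vectors on them.

Rewards come from a non-degenerate exponential family with densities $e^{\theta x-\psi(\theta)}$. As usual, the family is regular, meaning that its natural parameter space is open. The means then form an open interval $M$ whose closure contains all rewards \cite{Brown}. Write $\theta_\lambda$ for the parameter with mean $\lambda\in M$, and set
\begin{equation}\label{eq:d}
d(x,\lambda)=\sup_\theta\{\theta x-\psi(\theta)\}-\theta_\lambda x+\psi(\theta_\lambda).
\end{equation}
The convex function $d(\cdot,\lambda)\ge0$ is the Cram\'er transform of the law with mean $\lambda$. The derivative of \eqref{eq:d} in $\theta_\lambda$ is $\lambda-x$, so $d(x,\lambda)$ increases as $\lambda$ moves away from $x$. For $x\in M$, it is the Kullback--Leibler divergence between the laws with means $x$ and $\lambda$, and it tends to infinity as $\lambda$ approaches either end of $M$. We write $\kl$ for the Bernoulli divergence.

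An instance is a matrix of means $\mu\in M^m$. Given a known importance vector $\beta\in\mathbb R^J$, let
\[
\bar\mu_a=\sum_{i=1}^J\beta_i\mu_{a,i},\qquad
\cS(\mu)=\{b\ne0:\bar\mu_b>\bar\mu_0\},\qquad
\cL=\{\mu\in M^m:\bar\mu_b\ne\bar\mu_0\text{ for all }b\ne0\}.
\]
The goal is to identify $\cS(\mu)$ for $\mu\in\cL$. Round $t$ yields an independent reward from a cell $(A_t,I_t)$. After $t$ rounds, cell $c$ has $N_c(t)$ samples with average $\hat\mu_c(t)$, taken to be a fixed point of $M$ while $N_c(t)=0$.

\paragraph{Modes of interaction.}
In the \emph{active} mode the learner picks both $A_t$ and $I_t$. In the other two modes the labels $I_t$ are i.i.d., with known frequencies $\alpha_i>0$. The learner sees $I_t$ before picking $A_t$ in the \emph{proportional} mode, and afterwards in the \emph{agnostic} mode. Each mode has a compact convex set $\cC$ of allocations:
\[
\cC_{\rm active}=\Sigma,\quad
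\cC_{\rm prop}=\Bigl\{w\in\Sigma:\sum_a w_{a,i}=\alpha_i\ \forall i\Bigr\},\quad
\cC_{\rm agnostic}=\Bigl\{w\in\Sigma:w_{a,i}=\alpha_i\sum_j w_{a,j}\ \forall a,i\Bigr\}.
\]
A fourth mode, in which $I_t$ is never seen, is discussed in \cite{source} but lies outside their optimality theorem. For Bernoulli rewards with $\beta=\alpha$, it reduces to the case $J=1$.

\paragraph{Safe calibration.}
After each round, a policy announces a set $\hat\cS_t$ and a risk $\hat\delta_t$. It is \emph{safely calibrated} if
\[
\Prob_\mu\bigl(\exists t\ge1:\ \hat\cS_t\ne\cS(\mu)\text{ and }\hat\delta_t\le\delta\bigr)\le\delta
\qquad\text{for all }\mu\in\cL,\ \delta\in(0,1).
\]
Its cost at level $\delta$ is the expectation of $\tau_\delta=\inf\{t\ge1:\hat\delta_t\le\delta\}$.

\subsection{The characteristic time}

For $b\ne0$, let $B_b$ consist of the $2J$ cells of arms $0$ and $b$, and let $H_b=\{\lambda\in M^m:\bar\lambda_b=\bar\lambda_0\}$ be the set of instances where these arms tie. For weights $w\ge0$ and means $x$, the cost of creating a tie is
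\[
G(w,x)=\min_{b\ne0}G_b(w,x),\qquad
G_b(w,x)=\inf_{\lambda\in H_b}\sum_{c\in B_b}w_c\,d(x_c,\lambda_c).
\]
We take $G_b(w,x)=0$ whenever $\bar x_b=\bar x_0$, even if $x$ has entries at an endpoint of $M$, as empirical means may. As infima of linear functions with nonnegative coefficients, $G$ and $G_b$ are concave, nondecreasing and positively homogeneous in $w$. The characteristic time is defined by
\[
T^\star(\mu)^{-1}=\sup_{w\in\cC}G(w,\mu).
\]

\begin{theorem}[{\cite[Theorem~1]{source}}]\label{thm:lower}
Let $\mu\in\cL$ and $\Alt(\mu)=\{\lambda\in\cL:\cS(\lambda)\ne\cS(\mu)\}$. Then
\begin{equation}\label{eq:alt}
G(w,\mu)=\inf_{\lambda\in\Alt(\mu)}\sum_c w_c\,d(\mu_c,\lambda_c).
\end{equation}
In each mode, $0<T^\star(\mu)<\infty$, and every safely calibrated policy satisfies $\E_\mu[\tau_\delta]\ge T^\star(\mu)\kl(\delta,1-\delta)$ for $\delta\le1/2$. In particular, $\liminf_{\delta\to0}\E_\mu[\tau_\delta]/\ln(1/\delta)\ge T^\star(\mu)$.
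\end{theorem}

Appendix~\ref{app:lower} gives the proof.

\section{The algorithm and its optimality}\label{sec:algs}

To describe the three modes together, we say that in each round the learner is offered a \emph{menu} and picks one of its \emph{options}.
\begin{itemize}
\item In the active mode there is one menu, whose options are the cells.
\item In the proportional mode, menu $i$ is offered when $I_t=i$. Its options are the cells $(0,i),\dots,(K,i)$.
\item In the agnostic mode there is one menu, whose options are the arms, each viewed as a set of $J$ cells.
\end{itemize}
The count $N_o(t)$ and the weight $w(o)$ of an option $o$ are sums over its cells, as is the target $P_o(t)$ below.

\paragraph{The sampling rule.}
In round $t$, compute an allocation $w_t\in\cC$ that maximises $G(\cdot,\hat\mu(t-1))$ up to an error $\eta_t$, where $\eta_t\to0$ is deterministic and may be zero. If $\hat\mu(t-1)\notin M^m$, any $w_t\in\cC$ will do. The target is
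\[
P(t)=\sum_{s\le t}w_s\quad\text{(C-tracking)}
\qquad\text{or}\qquad
P(t)=t\,w_t\quad\text{(D-tracking)}.
\]
Suppose that the current menu is being offered for the $n$th time. If one of its options has $N_o(t-1)\le\sqrt n$, pick any such option; the round is then \emph{forced}. (One may also use $\sqrt{n-1}$ here.) Otherwise, pick an option of the menu that minimises $N_o(t-1)-P_o(t)$.

\paragraph{The recommendation.}
The generalised likelihood ratio statistic is $\Lambda(t)=G(N(t),\hat\mu(t))$. Given a threshold $h(t,\delta)$ that is continuous and nonincreasing in $\delta$, announce
\[
\hat\cS_t=\cS(\hat\mu(t)),\qquad
\hat\delta_t=\inf\{\delta\in(0,1):\Lambda(t)\ge h(t,\delta)\},
\]
with $\inf\emptyset=1$. Thus $\hat\delta_t\le\delta$ if and only if $\Lambda(t)\ge h(t,\delta)$.

\paragraph{The threshold.}
Our basic choice is
\[
h_0(t,\delta)=\ln\frac K\delta+5J\ln(1+\ln t)+10J\ln\Bigl(6+\frac1J\ln\frac K\delta\Bigr).
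\]
Since $\frac83\ln K\le K$, this is at most $\ln\frac1\delta+K+5J\ln(1+\ln t)+10J\ln(6+\ln\frac1\delta)$. It therefore fits the form $\ln\frac1\delta+K+6J\ln\ln t+2J\cdot O(\ln\ln\frac1\delta)$ stated in \cite{source}. We have not tried to optimise the constants. More generally, call $h$ \emph{moderate} if for every $\eps>0$ there is a constant $\kappa_\eps\ge0$ such that
\[
h(t,\delta)\le(1+\eps)\ln(1/\delta)+\eps t+\kappa_\eps\qquad\text{for all }t,\delta.
\]
This holds for $h_0$, and also for $\ln(t^2/\delta)+O(1)$.

\begin{theorem}[{\cite[Theorem~2]{source}}]\label{thm:main}
Consider any of the three modes and either tracking rule. If $h\ge h_0$, the strategy is safely calibrated. If $h$ is also moderate, as $h_0$ is, then
\[
\lim_{\delta\to0}\frac{\E_\mu[\tau_\delta]}{\ln(1/\delta)}=T^\star(\mu)\qquad\text{for all }\mu\in\cL.
\]
The upper bound in this limit holds for every moderate $h$.
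\end{theorem}

The theorem rests on two facts about $\Lambda$: it is small whenever the recommendation is wrong, and it eventually grows at the optimal rate.

\begin{proposition}\label{prop:safe}
For every sampling rule, $\mu\in\cL$ and $\delta\in(0,1)$,
\[
\Prob_\mu\bigl(\exists t\ge1:\ \cS(\hat\mu(t))\ne\cS(\mu)\text{ and }\Lambda(t)\ge h_0(t,\delta)\bigr)\le\delta.
\]
\end{proposition}

\begin{proposition}\label{prop:growth}
Use the sampling rule above. For every $\mu\in\cL$ and $\Gamma<1/T^\star(\mu)$, there is a random variable $\sigma\ge0$ with $\E_\mu[\sigma]<\infty$ such that $\Lambda(t)\ge\Gamma t$ for all $t\ge\sigma$.
\end{proposition}

These are proved in Appendices~\ref{app:safe} and~\ref{app:growth}. Appendix~\ref{app:unique} is needed only for D-tracking.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Proposition~\ref{prop:safe} gives safe calibration, and Theorem~\ref{thm:lower} then gives the lower bound. For moderate $h$ and $0<\eps<\Gamma<1/T^\star(\mu)$, Proposition~\ref{prop:growth} gives
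\[
\tau_\delta\le\sigma+1+\frac{(1+\eps)\ln(1/\delta)+\kappa_\eps}{\Gamma-\eps},
\]
where $\sigma$ does not depend on $\delta$. Take expectations, divide by $\ln(1/\delta)$ and let $\delta\to0$. Then let $\eps\to0$ and $\Gamma\to1/T^\star(\mu)$.
\end{proof}

\section{Conclusion}

The guarantees of Subpopulation Track-and-Stop follow from a relative error bound on the divergence, a counting argument, and the independence of the reward sequences. The mode of interaction enters the analysis of the stopping time only through the frequencies of the labels. Like the theorem of \cite{source}, ours does not validate the smaller stylised threshold or the online solver used in their experiments.

\appendix

\section{The lower bound: Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}\label{lem:tie}
Let $x$ have entries in the closure of $M$, and let $\lambda\in M^m$ satisfy $\cS(\lambda)\ne\cS(x)$. There is $b\ne0$ such that $G(w,x)\le\sum_{c\in B_b}w_c\,d(x_c,\lambda_c)$ for all $w\ge0$.
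\end{lemma}

\begin{proof}
Take $b$ in exactly one of the two sets. Some point $y$ of the segment from $x$ to $\lambda$ has $\bar y_b=\bar y_0$. If $y=x$, then $G(w,x)=0$. Otherwise $y\in H_b$, and $d(x_c,y_c)\le d(x_c,\lambda_c)$ because $y_c$ lies between $x_c$ and $\lambda_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:tie} gives ``$\le$'' in \eqref{eq:alt}. Conversely, take $\lambda\in H_b$ and set it equal to $\mu$ outside $B_b$. An arbitrarily small perturbation puts it in $\Alt(\mu)$, which gives ``$\ge$''.

Constant matrices belong to $H_b$, so $G(\cdot,\mu)$ is bounded on $\Sigma$. Every $\lambda\in H_b$ differs from $\mu$ by at least $|\bar\mu_b-\bar\mu_0|/(2\|\beta\|_1)$ in some cell of $B_b$. Hence $G(w,\mu)>0$ when all entries of $w$ are positive, and $\cC$ contains such a $w$. Thus $0<T^\star(\mu)<\infty$.

Write $\tau=\tau_\delta$, assume that $\E_\mu[\tau]<\infty$, and put $w=\E_\mu[N(\tau)]/\E_\mu[\tau]$. We have
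\[
\E_\mu[N_{a,i}(\tau)]=\sum_{t\ge1}\Prob_\mu(\tau\ge t,\ A_t=a,\ I_t=i).
\]
In the proportional mode, $I_t$ is independent of $\{\tau\ge t\}$. In the agnostic mode, it is independent of $\{\tau\ge t,A_t=a\}$. So $w\in\cC$ in every mode.

Fix $\lambda\in\Alt(\mu)$. The event $\{\tau<\infty,\ \hat\cS_\tau=\cS(\mu)\}$ has probability at least $1-\delta$ under $\mu$ and at most $\delta$ under $\lambda$. Only the rewards contribute to the likelihood ratio of the history up to $\tau$. By Wald's identity, the divergence between the two laws of this history is the left side of
\[
\E_\mu[\tau]\sum_c w_c\,d(\mu_c,\lambda_c)\ \ge\ \kl(1-\delta,\delta)=\kl(\delta,1-\delta),
\]
and the inequality is data processing. Take the infimum over $\lambda$ and use \eqref{eq:alt}. Finally, $\kl(\delta,1-\delta)\sim\ln(1/\delta)$ as $\delta\to0$.
\end{proof}

\section{Safe calibration: Proof of Proposition~\ref{prop:safe}}\label{app:safe}

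From now on we draw the randomness in advance, which does not change the law of the interaction \cite[Section~4.6]{LS}. Each cell $c$ has its own i.i.d.\ sequence of rewards, read in order. We write $\bar X_{c,n}$ for the average of the first $n$, so that $\hat\mu_c(t)=\bar X_{c,N_c(t)}$. In the proportional mode there is one i.i.d.\ sequence of labels. In the agnostic mode each arm has its own, read when that arm is picked. All these sequences are independent.

We recall the maximal form of Chernoff's bound.

\begin{lemma}\label{lem:chernoff}
For real $s,y>0$, we have $\Prob_\mu\bigl(\exists n\ge s:\ d(\bar X_{c,n},\mu_c)>y\bigr)\le2e^{-sy}$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the log-moment generating function of a reward from $c$. If $x>\mu_c$ and $d(x,\mu_c)>y$, some $u>0$ satisfies $ux-\varphi(u)>y$. If $\bar X_{c,n}\ge x$ for some $n\ge s$, the mean-one martingale $\exp\{n(u\bar X_{c,n}-\varphi(u))\}$ exceeds $e^{sy}$. By Ville's inequality, this has probability at most $e^{-sy}$. Take the increasing union of these events as $x$ decreases, and argue symmetrically below $\mu_c$.
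\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:safe}]
Put $\ell=\ln(K/\delta)$, $L=6+\ell/J$ and $\rho=1-1/L$. For each cell, define
\[
Z_c=\sup_{k=0,1,\dots}\Bigl\{\rho^{-k}\sup_{n\ge\rho^{-k}}d(\bar X_{c,n},\mu_c)-\ln\bigl(2(k+1)(k+2)\bigr)\Bigr\}.
\]
By Lemma~\ref{lem:chernoff} and a union bound, $\Prob_\mu(Z_c>z)\le\sum_k\frac{e^{-z}}{(k+1)(k+2)}=e^{-z}$ for $z\ge0$. Hence $\E_\mu[e^{\rho Z_c}]\le1/(1-\rho)=L$. The $Z_c$ are independent, so $\exp(\rho\sum_{c\in B_b}Z_c)$ has mean at most $L^{2J}$. By Markov's inequality, with probability at least $1-Ke^{-\ell}=1-\delta$,
\begin{equation}\label{eq:good}
\rho\sum_{c\in B_b}Z_c<\ell+2J\ln L\qquad\text{for all }b\ne0.
\end{equation}

If $N_c(t)\ge1$, choose $k$ with $\rho^{-k}\le N_c(t)<\rho^{-k-1}$. Then $k\le L\ln t$, so $k+2\le L(1+\ln t)$ and
\[
\rho\,N_c(t)\,d(\hat\mu_c(t),\mu_c)\le Z_c+\ln\bigl(2L^2(1+\ln t)^2\bigr).
\]
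This also holds if $N_c(t)=0$, because $Z_c\ge-\ln4$. On the event \eqref{eq:good}, for all $t$ and $b$, we obtain
\begin{align*}
\sum_{c\in B_b}N_c(t)\,d(\hat\mu_c(t),\mu_c)
&<\frac{\ell+2J\ln L}{\rho^2}+\frac{2J}{\rho}\ln\bigl(2L^2(1+\ln t)^2\bigr)\\
&\le\ell+4J+7.7J\ln L+5J\ln(1+\ln t)\ \le\ h_0(t,\delta).
\end{align*}
Here we used $\ell/\rho^2\le\ell L/(L-2)\le\ell+2J$, then $1/\rho\le6/5$, and finally $4\le2.3\ln6$. If $\cS(\hat\mu(t))\ne\cS(\mu)$, Lemma~\ref{lem:tie} with $x=\hat\mu(t)$ and $\lambda=\mu$ bounds $\Lambda(t)$ by one of these sums.
\end{proof}

\section{Growth of the statistic: Proof of Proposition~\ref{prop:growth}}\label{app:growth}

\subsection{Stability of the value}

Fix $\mu\in\cL$. Call a cell $(a,i)$ \emph{relevant} if $\beta_i\ne0$, and a menu relevant if it involves a relevant cell. For $x\in M^m$, the value $G_b(w,x)$ depends only on the weights of relevant cells, since one can take $\lambda_c=x_c$ elsewhere. We write $|w-w'|$ for the largest difference on a relevant cell. Choose $r>0$ such that $\mu_c\pm r\in M$ and $d(\mu_c\pm r,\mu_c)\le1$ for all $c$. For $0<\eps\le r$, let
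\[
\omega(\eps)=\sup\bigl\{|G(w',x)-G(w,\mu)|:\ w,w'\in\Sigma,\ |w-w'|\le\eps,\ \|x-\mu\|_\infty\le\eps\bigr\}.
\]

\begin{lemma}\label{lem:stable}
As $\eps\to0$, $\omega(\eps)\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:d}, for all $x_c,\lambda_c\in M$,
\[
d(x_c,\lambda_c)=d(\mu_c,\lambda_c)+d(x_c,\mu_c)+(x_c-\mu_c)(\theta_{\mu_c}-\theta_{\lambda_c}).
\]
The left side is nonnegative at $x_c=\mu_c\pm r$, so $r|\theta_{\mu_c}-\theta_{\lambda_c}|\le1+d(\mu_c,\lambda_c)$. If $|x_c-\mu_c|\le\eps$, convexity gives $d(x_c,\mu_c)\le\eps/r$. Substituting both bounds into the identity yields
\[
|d(x_c,\lambda_c)-d(\mu_c,\lambda_c)|\le\frac\eps r\bigl(2+d(\mu_c,\lambda_c)\bigr).
\]
Sum over $B_b$ with weights $w'$, and take the infimum over $\lambda\in H_b$ and $b$. Since $1\pm\eps/r\ge0$, we get
\[
|G(w',x)-G(w',\mu)|\le\frac\eps r\bigl(2+G(w',\mu)\bigr).
\]
It now suffices to show that $G(\cdot,\mu)$ is continuous, for it is then bounded and uniformly continuous in the relevant weights by compactness. As an infimum of linear functions, it is upper semicontinuous. For $\zeta\in(0,1)$, every $w'\ge0$ close enough to $w$ satisfies $w'\ge\zeta w$, so $G(w',\mu)\ge\zeta G(w,\mu)$. This is lower semicontinuity.
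\end{proof}

\subsection{Exploration and tracking}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Let $p=\frac12\min_i\alpha_i$, or $p=\frac12$ in the active mode, and fix a small $\eps\le\min(p,r)$. Let $R\ge1$ be the least integer such that the following hold for all $n\ge R$:
\begin{itemize}
\item $|\bar X_{c,n}-\mu_c|\le\eps$ for every cell $c$;
\item among the first $n$ terms of every label sequence, the frequency of each $i$ is within $\eps$ of $\alpha_i$.
\end{itemize}
By Chernoff's bound, $\Prob_\mu(R>n)$ decays exponentially, so $\E_\mu[R^2]<\infty$. The rest of the proof is deterministic.

Put $s_0=25m^2R^2/p^3$. Let $\sigma=t_\eps R^2$, where the constant $t_\eps$ is so large that every $t\ge\sigma$ satisfies
\[
\eps t\ge s_0+1,\qquad \eps t\ge\sqrt t+1,\qquad \eta_s\le\eps\ \text{ for all }s>\eps t.
\]
Fix such a $t$. For every label sequence and every $n\le t$,
\begin{equation}\label{eq:labels}
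\bigl|\#\{\text{occurrences of $i$ among the first $n$ terms}\}-\alpha_in\bigr|\le\max(R,\eps n)\le\eps t.
\end{equation}

\medskip\noindent\emph{Step 1: the estimates are accurate.}
Among the first $n$ offers of a menu, at most $m(\sqrt n+1)$ are forced. For $n\ge25m^2$ this is less than $n/2$. Some offer in the second half is then not forced, so every option of the menu has been picked at least $\sqrt n/2$ times.

By time $s\ge s_0$, every menu has been offered at least $ps$ times. Every option has therefore been picked at least $\sqrt{ps}/2\ge R/p$ times. It follows that every cell has at least $R$ samples; in the agnostic mode, this is because it receives at least a fraction $p$ of the samples of its arm. Hence
\[
\|\hat\mu(s)-\mu\|_\infty\le\eps\qquad\text{for all }s\ge s_0.
\]

\medskip\noindent\emph{Step 2: the target is nearly optimal.}
For $s>\eps t$, the functions $G(\cdot,\hat\mu(s-1))$ and $G(\cdot,\mu)$ differ by at most $\omega(\eps)$ on $\cC$. So $w_s$ belongs to the convex set
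\[
W_\eps=\bigl\{w\in\cC:\ G(w,\mu)\ge T^\star(\mu)^{-1}-\eps-2\omega(\eps)\bigr\}.
\]
The rounds $s\le\eps t$ make up at most a fraction $\eps$ of the first $t$. Under either tracking rule, $P(t)/t$ is thus within $\eps$ of $W_\eps$.

The target is also almost nondecreasing. For every option $o$ of a relevant menu,
\begin{equation}\label{eq:mono}
P_o(s)\le P_o(t)+\gamma_\eps t\qquad\text{for all }s\le t,
\end{equation}
where $\gamma_\eps\ge0$ is deterministic and tends to $0$ with $\eps$. For C-tracking, take $\gamma_\eps=0$. For D-tracking, treating $s\le\eps t$ and $s>\eps t$ separately shows that we can take
\[
\gamma_\eps=\eps+\max_o\max_{w,w'\in W_\eps}|w(o)-w'(o)|,
\]
with $o$ ranging over the options of relevant menus. The compact sets $W_\eps$ decrease to the set of maximisers of $G(\cdot,\mu)$ on $\cC$, so $\gamma_\eps\to0$ by Lemma~\ref{lem:unique} below.

\medskip\noindent\emph{Step 3: the counts follow the target.}
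Fix a relevant menu. At time $s$, its counts add up to the number of times it has been offered. Its targets add up to $s$, or to $\alpha_is$ for menu $i$ of the proportional mode. By \eqref{eq:labels},
\begin{equation}\label{eq:sum}
\Bigl|\sum_{o\in\text{menu}}\bigl(N_o(s)-P_o(s)\bigr)\Bigr|\le\eps t\qquad\text{for all }s\le t.
\end{equation}
Let $s\le t$ be the last round in which a given option $o$ of this menu was picked. If that round was forced, then $N_o(t)\le\sqrt t+1\le\eps t$. Otherwise, $N_o(s-1)-P_o(s)$ was the smallest of several numbers whose sum is at most $\eps t$, so $N_o(t)\le P_o(s)+\eps t+1$. In both cases, using \eqref{eq:mono},
\[
N_o(t)-P_o(t)\le(\gamma_\eps+2\eps)t.
\]
This holds for every option of the menu, so \eqref{eq:sum} gives $|N_o(t)-P_o(t)|\le m(\gamma_\eps+2\eps)t$.

In the agnostic mode we must still pass from arms to cells. There $P_{a,i}(t)=\alpha_iP_a(t)$, and $|N_{a,i}(t)-\alpha_iN_a(t)|\le\eps t$ by \eqref{eq:labels}. In every mode, therefore, $|N(t)/t-P(t)/t|\le m(\gamma_\eps+2\eps)+\eps$.

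\medskip\noindent\emph{Step 4: conclusion.}
Since $m\ge2$, Steps 2 and 3 give some $w\in W_\eps$ with $|N(t)/t-w|\le m(\gamma_\eps+3\eps)$. Together with Step 1, this yields
\[
\frac{\Lambda(t)}t=G\Bigl(\frac{N(t)}t,\hat\mu(t)\Bigr)
\ge T^\star(\mu)^{-1}-\eps-2\omega(\eps)-\omega\bigl(m(\gamma_\eps+3\eps)\bigr).
\]
By Lemma~\ref{lem:stable}, the right side exceeds $\Gamma$ when $\eps$ is small enough.
\end{proof}

\begin{remark}
The original C-tracking rule \cite{GK,DK}, which applies when there is a single menu, has no forced rounds. It instead perturbs $w_s$ by $O(s^{-1/2})$ so that every option has weight at least $\kappa s^{-1/2}$, for a constant $\kappa>0$. The same proof covers it. The sum in \eqref{eq:sum} is then zero, so the argument of Step 3 gives $|N_o(t)-P_o(t)|\le m$ for all $t$. Hence $N_o(t)\ge\kappa\sqrt t-m$, which gives Step 1 with another constant in $s_0$. By Lemma~\ref{lem:stable}, the perturbation costs a vanishing amount of value in Step 2.
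\end{remark}

\section{Uniqueness of the optimal allocation}\label{app:unique}

This appendix is used only for D-tracking. Fix $\mu\in\cL$ and omit it from the notation, writing $G_b(w)$, $G(w)$ and $T^\star$.

\begin{lemma}\label{lem:equality}
Let $0\le u\le v$ and $0<G_b(v)\le G_b(u)+G_b(v-u)$. Then $u_c=\frac{G_b(u)}{G_b(v)}\,v_c$ for every relevant cell $c\in B_b$.
\end{lemma}

\begin{proof}
Let $U$ be the set of relevant cells $c\in B_b$ with $v_c>0$. On the other relevant cells of $B_b$, both sides vanish. Let $Y$ be the closure in $M^U$ of the projection of $H_b$. For $w\in\{u,v-u,v\}$, we have
\[
G_b(w)=\inf_{y\in Y}F_w(y),\qquad F_w(y)=\sum_{c\in U}w_c\,d(\mu_c,y_c).
\]
Let $g(y)=\sum_{c\in U}g_cy_c$ be the contribution of the cells in $U$ to $\bar y_b-\bar y_0$, so that $g_{a,i}=\pm\beta_i\ne0$. Whether a point of $M^U$ lies in the projection of $H_b$ depends only on the value of $g$ there. By translation, the same is true of $Y$.

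Since $d(\mu_c,\cdot)$ tends to infinity at the ends of $M$, the function $F_v$ has a minimiser $y$ on $Y$. From $F_u(y)+F_{v-u}(y)=G_b(v)\le G_b(u)+G_b(v-u)$, we see that $y$ also minimises $F_u$. In particular, it minimises both functions on its level set of $g$. So there are Lagrange multipliers $q,q'$ with
\[
v_c\,\partial_2d(\mu_c,y_c)=q\,g_c,\qquad u_c\,\partial_2d(\mu_c,y_c)=q'g_c\qquad(c\in U).
\]
If $q=0$, then $y_c=\mu_c$ on $U$, contradicting $G_b(v)>0$. We can therefore divide, and get $u=(q'/q)v$ on $U$. Homogeneity of $G_b$ identifies the ratio.
\end{proof}

\begin{lemma}\label{lem:unique}
In each mode, all maximisers of $G$ on $\cC$ give the same weight to each option of each relevant menu.
\end{lemma}

\begin{proof}
We first show that a maximiser $w$ has $G_b(w)=1/T^\star$ for every $b\ne0$. Suppose that $G_b(w)>1/T^\star$. Arm $b$ has positive weight on some relevant cell, since otherwise it could be tied with the control at no cost. Within each subpopulation, move the same small fraction of the weight of arm $b$ to the control. In all three modes the result stays in $\cC$, and $G_b$ stays above $1/T^\star$.

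Let $e$ be the weight added to the control. For $b'\notin\{0,b\}$, the new value of $G_{b'}$ is $G_{b'}(w+e)\ge G_{b'}(w)$. The inequality is strict, as otherwise Lemma~\ref{lem:equality} with $u=w$ and $v=w+e$ would force $e=0$ on the relevant cells. Thus $G$ now exceeds $1/T^\star$, a contradiction.

Let $w,w'$ be maximisers. By concavity their midpoint is one too, so $G_b(w+w')=2/T^\star=G_b(w)+G_b(w')$ for every $b$. Lemma~\ref{lem:equality} gives $w=(w+w')/2$, that is $w=w'$, on all relevant cells. This settles the proportional mode. In the agnostic mode, the weight of one cell determines that of its arm. In the active mode, a maximiser vanishes on irrelevant cells, since deleting their weight and renormalising would increase $G$.
\end{proof}

\end{document}
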